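\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Online distributed seeking of generalized Nash equilibria along the shortest equilibrium path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online distributed generalized Nash equilibrium (GNE) seeking with fixed convex constraints and an unknown sequence of costs that is fixed in advance. Regret bounds for this problem have assumed strong monotonicity and have grown with the path length of the variational GNE. We replace this quantity by the length $P_T$ of the shortest path through the sets of \emph{all} GNEs, which can be zero when the variational GNE has linear path length. We give a randomized algorithm that needs no monotonicity and never violates the constraints. Its expected cumulative squared distance to the GNE sets is $\mathcal{O}(D(1+P_T))$, where $D$ is the latency of the network. If the constraints are affine and each cost is strongly convex in its owner's action, with a bounded Lipschitz pseudo-gradient, then the same bound holds for the players' regret against their best responses, and it is optimal. For smooth nonlinear constraints and paths with bounded multipliers, we lose a factor $\log T$. The algorithm relays past cost functions and solves nonconvex problems. With five or more players, we show that giving up randomization, observing only gradients, or bounding the bandwidth forces regret polynomial in the horizon $T$, even in strongly monotone games with $P_T=0$. For strongly monotone games with $n$ players, $m$-dimensional actions, $r$ affine shared constraints and $k=(n-1)\min\{r,m\}\geq3$, the worst-case regret of the best deterministic algorithm on a fixed network has order $T^{1-2/k}+T^{1-2/(k+1)}P_T^{2/(k+1)}$ for $P_T\leq T$.
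\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{eneralized} Nash equilibria (GNEs) describe selfish agents who share scarce resources, such as firms in a market of limited capacity or users of a congested network \cite{FK}. When the agents' costs change and become known only after they have acted, an equilibrium must be sought online.

Lu, Li and Wang \cite{LLW} formulated this problem for players who communicate over a graph. For strongly monotone games they reported dynamic regret and constraint violation of order $T^{5/6}\sqrt{1+\Theta_T}$, where $\Theta_T$ is the path length of the variational GNE. Time-varying constraints are treated in \cite{Meng}, and tracking bounds in terms of the drift of the primal-dual solution are given in \cite{Bianchi}. Related bounds are known for strongly monotone Nash games \cite{Duv,Yan} and for variational inequalities that admit a contractive algorithm \cite{Hadiji}. In \cite{Benenati}, an optimal selection among the variational GNEs of a monotone game is tracked. Each of these works follows one prescribed equilibrium. In \cite{LLW}, this restriction is attributed to the difficulty of seeking all GNEs, and lower bounds, delays and limited bandwidth are left open.

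The restriction is costly. A game with shared constraints typically has a continuum of GNEs, which correspond to different divisions of the resources \cite{NTF,Yin}. Players are content at any of them. The variational GNE may jump in every round while another profile stays in equilibrium forever (Section \ref{sec:ex}). We therefore measure difficulty by the length $P_T\leq\Theta_T$ of the shortest path through the GNE sets. For zero-sum games, the analogous measure appears in \cite{Ana}, in bounds that also depend on the variation of the payoffs. In our setting the equilibrium sets are not convex, and the shortest path is known only in hindsight.

We show that $P_T$ alone governs the problem, and that monotonicity is unnecessary. Let $D$ be the number of rounds that information needs to cross the network.
\begin{enumerate}
\item For arbitrary games that have GNEs, a randomized algorithm stays feasible and has expected cumulative squared distance $\mathcal{O}(D(1+P_T))$ to the GNE sets (Theorem \ref{th:dist}).
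\item For smooth costs that are strongly convex in the player's own action, and affine constraints, the expected best-response regret is $\mathcal{O}(D(1+P_T))$ (Theorem \ref{th:reg}). This is optimal (Theorem \ref{th:low}). Smooth nonlinear constraints cost a factor $\log T$, for paths with bounded multipliers.
\item With five or more players, such a bound is impossible for deterministic algorithms, for algorithms that see one gradient per round, and for links of bounded capacity, even in strongly monotone games (Theorem \ref{th:low}). For strongly monotone games with affine constraints and $(n-1)\min\{r,m\}\geq3$, a deterministic gradient algorithm matches the deterministic lower bound (Theorem \ref{th:det}).
\end{enumerate}
Our algorithms need no coordinator, but they are not computationally efficient, and the randomized one discloses past cost functions. The results determine what the players can achieve with the information that reaches them.

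The randomized algorithm combines the work function of metrical task systems \cite{BLS} with a random linear perturbation \cite{KV,SN}. Averaging the minimizers of a perturbed work function gives Sellke's algorithm for chasing convex sets \cite{Sellke}. Averaging fails for nonconvex sets. We instead add a \emph{concave} regularizer and change variables in the perturbation, in the manner of the Alexandrov--Bakelman--Pucci estimate \cite{CC}. For convex losses, a change of variables in the noise also underlies objective perturbation \cite{Abe}. The closest bound that we can extract from earlier work comes from running the task-system algorithm of \cite{BCLL} on a grid of mesh $1/T$. For Lipschitz equilibrium gaps this gives regret $\mathcal{O}(D(1+P_T)\log^2T)$. Our method uses no grid and, for affine constraints, removes all dependence on the horizon.

Section \ref{sec:form} sets up the problem and describes the algorithms. Section \ref{sec:main} contains the theorems and their proofs, Section \ref{sec:ex} an example, and Section \ref{sec:con} the conclusions. The lemmas are proved in the Appendix.

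\emph{\textbf{Notations}}. Norms are Euclidean, $B_R$ is the closed ball of radius $R$ about the origin, $a_+=\max\{a,0\}$, and $P_{\mathcal K}$ is the projection onto a closed convex set $\mathcal K$. For a path $u=(u_1,\dots,u_T)$ we put $\len(u)=\sum_{t=2}^T\|u_t-u_{t-1}\|$. A map $V$ is monotone if $\ip{V(z)-V(z')}{z-z'}\geq0$ for all $z,z'$, and $\mu$-strongly monotone if this product is at least $\mu\|z-z'\|^2$. The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $T$ or on the sequence of costs.

\section{Problem formulation}\label{sec:form}

\subsection{The online game and its benchmark}
There are $n\geq2$ players. Player $i$ holds a compact convex set $\Omega_i\subset\R^m$ and a convex map $g_i:\R^m\to\R^r$. With $d=nm$, the feasible profiles form the set
\[
\chi=\Big\{x\in\Omega_1\times\dots\times\Omega_n:\ \sum_{i=1}^ng_i(x_i)\leq0\Big\}\subset\R^d .
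\]
We write $\chi_i(x_{-i})=\{z:(z,x_{-i})\in\chi\}$ and fix $\kappa>0$ with $\chi\subset B_\kappa$. The costs $J_i^t$, $t=1,\dots,T$, are fixed in advance and unknown. In round $t$, player $i$ chooses $x_i(t)$, then learns $J_i^t$, and then sends messages to its neighbors in an undirected graph. Each edge has a positive integer delay $\tau$: a message sent in round $t$ arrives before round $t+\tau$. Let $D$ be the diameter of the graph when edges are weighted by their delays. For unit delays, as in \cite{LLW}, this is the usual diameter.

A profile $x\in\chi$ is a GNE of round $t$ if each $x_i$ minimizes $J_i^t(\cdot,x_{-i})$ over $\chi_i(x_{-i})$. Let $E_t$ be the set of these profiles, and define
\begin{equation}\label{eq:P}
P_T=\inf\{\len(u):\ u_t\in E_t\text{ for }t=1,\dots,T\}.
\end{equation}
For $x\in\chi$, the equilibrium gap and the \emph{best-response regret} are
\begin{equation}\label{eq:gap}
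G_t(x)=\sum_{i=1}^n\Big(J_i^t(x)-\inf_{z\in\chi_i(x_{-i})}J_i^t(z,x_{-i})\Big),\qquad
\mathcal R(T)=\sum_{t=1}^TG_t(x(t)).
\end{equation}
All terms are nonnegative, so $\mathcal R(T)$ bounds the regret of every single player. The regret in \cite{LLW} places the opponents at the variational GNE. In (\ref{eq:gap}) they are where they actually played, and no equilibrium is singled out.

\begin{assumption}\label{as:basic}
The sets $\chi,E_1,\dots,E_T$ are nonempty, and the graph is connected. Each player knows $D$ and its own component of some $x^0\in\chi$.
\end{assumption}

The next two assumptions are used only for regret bounds. Let $F^t=(F_1^t,\dots,F_n^t)$ be the pseudo-gradient, where $F_i^t=\nabla_{x_i}J_i^t$.

\begin{assumption}\label{as:cost}
There are known constants $0<\mu\leq L$ such that, on $\chi$, each $J_i^t$ is differentiable and $\mu$-strongly convex in $x_i$, and $F^t$ is $L$-Lipschitz with $\|F^t\|\leq L$.
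\end{assumption}

\begin{assumption}\label{as:con}
One of the following holds.
\begin{itemize}
\item[(A)] The $\Omega_i$ are polytopes and the $g_i$ are affine.
\item[(B)] $m=1$, and the endpoints of the intervals $\chi_i(x_{-i})$ are Lipschitz functions of $x\in\chi$.
\item[(C)] $\chi=\{x:s_j(x)\geq0,\ j=1,\dots,M\}$, where the $s_j$ are concave and have Lipschitz gradients on $\chi$.
\end{itemize}
\end{assumption}

Assumption \ref{as:cost} does not require $F^t$ to be monotone. It implies that $G_t\leq L^2/(2\mu)$. It also implies that there is a variational GNE, that is, a point $x^*\in\chi$ with $\ip{F^t(x^*)}{x-x^*}\geq0$ on $\chi$. Such a point lies in $E_t$. Hence $P_T\leq\Theta_T$, where $\Theta_T$ is the length of any path of variational GNEs.

Case (B) covers nonlinear constraints in which every component of $g_i$ is constant or has derivative bounded away from zero on $\Omega_i$. In case (A) we also write $\chi=\{s_j\geq0,\ j\leq M\}$, with $s_j(x)=s_j(0)-\ip{v_j}{x}$, $v_j=(v_{j1},\dots,v_{jn})$ and $\|v_j\|=1$. At most $r$ of these inequalities involve more than one player.

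In case (C), let $E_t^Y\subset E_t$ be the compact set of $u\in\chi$ that admit multipliers $y_{ij}\in[0,Y]$ with
\begin{equation}\label{eq:kkt}
F_i^t(u)=\sum_{j=1}^My_{ij}\nabla_{x_i}s_j(u),\qquad y_{ij}s_j(u)=0\quad\text{for all }i,j.
\end{equation}
Define $P_T^Y$ by (\ref{eq:P}) with $E_t^Y$ in place of $E_t$. If some $\bar x$ has $s_j(\bar x)>0$ for all $j$, then the common multipliers of a variational GNE satisfy $\sum_jy_js_j(\bar x)\leq2\kappa L$. In that case $P_T^Y\leq\Theta_T$ for a $Y$ that depends only on the constraints and $L$.

\begin{problem}
Find a distributed algorithm that keeps $x(t)\in\chi$ in every round and whose regret is controlled by $P_T$, without knowledge of $P_T$. Determine the best possible bound.
\end{problem}

\subsection{A randomized online distributed algorithm}
The algorithm has three ingredients, which are specified in the proofs of Theorems \ref{th:dist} and \ref{th:reg}:
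\begin{itemize}
\item a Lipschitz lifting $x\mapsto\hat x=(x,\varphi(x))\in\R^N$, which depends only on the constraints;
\item a continuous convex function $\psi:\R^N\to\R$;
\item lower semicontinuous penalties $\ell_t:\chi\to[0,\infty]$, not identically infinite, where $\ell_t$ depends on the costs of round $t$ only.
\end{itemize}
Player $1$ draws one vector $\theta$ uniformly from the ball $B_{N/(N+1)}\subset\R^N$. In the first $D$ rounds the players play $x^0$ and relay $\theta$ and their constraint blocks. Throughout the game they relay the cost functions they receive. Thus all costs up to round $t-D$ are known to everyone before round $t$. With $w_t\equiv0$ for $t\leq0$, every player computes
\begin{equation}\label{eq:alg}
\left\{\begin{aligned}
&w_t(x)=\min_{u\in\chi}\big\{w_{t-D}(u)+\ell_t(u)+\|\hat x-\hat u\|\big\},\\
&x(t)\in\argmin_{x\in\chi}\big\{w_{t-D}(x)-\psi(\hat x)-\ip{\theta}{\hat x}\big\},\qquad t>D,
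\end{aligned}\right.
\end{equation}
and plays its own component of $x(t)$. Ties are broken lexicographically. The players therefore agree on $x(t)$, and $x(t)\in\chi$ always.

The value $w_t(x)$ is the least cost of a path that ends at $x$, where a path pays for its movement and its penalties. The regularizer enters with a minus sign. If the costs change only through finitely many parameters, as in the Cournot model of \cite{LLW}, then only these parameters need to be relayed.

\subsection{A deterministic algorithm with gradient feedback}\label{sec:det}
Suppose that (A) holds and that each $F^t$ is $\mu$-strongly monotone on $\chi$. Put
\[
k=(n-1)\min\{r,m\},\qquad S(x)=\{j:s_j(x)=0\},\qquad \mathcal K_S=\prod_{i=1}^n\cone\{v_{ji}:j\in S\}.
\]
By Farkas' lemma, $x\in E_t$ if and only if $-F^t(x)\in\mathcal K_{S(x)}$.

The following procedure runs in epochs $l=1,2,\dots$, with tolerance $\epsilon_l=(l/T)^{1/k}$. It stores the pairs $(x',f')=(x(t),F^t(x(t)))$ seen in the current epoch. Call $x\in\chi$ \emph{admissible} if, for every stored pair, there is an $f\in\R^d$ with
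\begin{equation}\label{eq:adm}
\dist(-f,\mathcal K_{S(x)})\leq\epsilon_l,\qquad\|f-f'\|\leq L\|x-x'\|,\qquad\ip{f-f'}{x-x'}\geq\mu\|x-x'\|^2 .
\end{equation}
The procedure plays an admissible point, chosen by a fixed rule. If none exists, it first starts a new epoch and erases the stored pairs.

The players play $x^0$ for $D$ rounds while they relay their constraints. They then run one copy of the procedure for each residue of $t$ modulo $D$. Player $i$ observes only $F_i^t(x(t))$, and each link carries at most $d$ numbers per round in each direction.

\section{Main results}\label{sec:main}
The first theorem places no condition on the costs beyond the existence of equilibria.

\begin{theorem}\label{th:dist}
Under Assumption \ref{as:basic}, algorithm (\ref{eq:alg}) can be set up, without knowledge of $T$ or $P_T$, so that
\[
\E\sum_{t=1}^T\dist\big(x(t),E_t\big)^2\leq6(d+1)\,\kappa\,D\,(3\kappa+P_T).
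\]
\end{theorem}

A bound on squared distances does not give the same bound on regret. A player who stops short of a binding constraint loses an amount that is linear in the distance. The next theorem controls these losses.

\begin{theorem}\label{th:reg}
Let Assumptions \ref{as:basic}--\ref{as:con} hold.

(i) In cases (A) and (B), algorithm (\ref{eq:alg}) can be set up, without knowledge of $T$ or $P_T$, so that for every path $u$ in $\chi$,
\begin{equation}\label{eq:oracle}
\E\,\mathcal R(T)\leq C\Big(D+D\len(u)+\sum_{t=1}^TG_t(u_t)\Big).
\end{equation}
In particular, $\E\,\mathcal R(T)\leq CD(1+P_T)$.

(ii) In case (C), suppose that $T$ and $Y$ are known and that the sets $E_t^Y$ are nonempty. Then algorithm (\ref{eq:alg}) can be set up so that
\[
\E\,\mathcal R(T)\leq CD\,(1+P_T^Y)\log(2+T).
\]
The constant $C$ depends only on the constraints, $\mu$, $L$ and, in (ii), $Y$.
\end{theorem}

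Inequality (\ref{eq:oracle}) also covers paths of approximate equilibria. The guarantee therefore survives small perturbations of the costs that destroy a short path of exact equilibria.

For the lower bounds, let $r\geq1$ and $q=\min\{r,m\}$, so that $k=(n-1)q$. We use the polytope
\[
\chi^\circ=\Big\{x\in[-1,1]^d:\ \sigma_j(x):=\sum_{i=1}^nx_{ij}\leq0\ \text{ for }j=1,\dots,q\Big\}.
\]
An algorithm is called \emph{first-order} if, in round $t$, player $i$ learns only the values of $J_i^t$ and $F_i^t$ at one profile of its choice.

\begin{theorem}\label{th:low}
There are $c,L>0$, depending only on $n,m,r$, with the following property. Take any connected network, any $T\geq1$, any $P\in[0,T]$, and any algorithm that plays in $\chi=\chi^\circ$. Then there is a sequence of $\frac12$-strongly monotone games, satisfying Assumption \ref{as:cost} with $\mu=\frac12$ and having $P_T\leq P$, on which $\E\,\mathcal R(T)$ is at least
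\begin{itemize}
\item[(i)] $c\min\{T,D(1+P)\}$, for every algorithm;
\item[(ii)] $c\big(T^{1-\frac2k}+T^{1-\frac2{k+1}}P^{\frac2{k+1}}\big)$, if the algorithm is deterministic;
\item[(iii)] $c\,T^{1-\frac2k}(1+P)^{\frac2k}$, if the algorithm is first-order;
\item[(iv)] $c\,T(bT)^{-\frac2{(n-2)q}}$, if $n\geq3$ and each link carries at most $b\geq1$ bits per round in each direction.
\end{itemize}
Shared randomness is allowed in (i), (iii) and (iv). Parts (ii) and (iii) hold even if a coordinator receives all observations at once.
\end{theorem}

\begin{theorem}\label{th:det}
Let Assumptions \ref{as:basic}, \ref{as:cost} and \ref{as:con}(A) hold. Suppose that each $F^t$ is $\mu$-strongly monotone on $\chi$, that $k\geq3$, and that $T$ is known. Then the deterministic first-order algorithm of Section \ref{sec:det} satisfies
\[
\mathcal R(T)\leq CD\Big(T^{1-\frac2k}+T^{1-\frac2{k+1}}P_T^{\frac2{k+1}}\Big),
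\]
where $C$ depends only on the constraints, $\mu$ and $L$.
\end{theorem}

Consider strongly monotone games on $\chi^\circ$ with $P_T\leq P\leq T$. By Theorems \ref{th:reg} and \ref{th:low}, their minimax regret has order $\min\{T,D(1+P)\}$, which is also the order without monotonicity. For $k\geq3$ and fixed $D$, Theorems \ref{th:low} and \ref{th:det} give the exact order for deterministic algorithms. For example, take eleven firms and one capacity constraint, and suppose that some profile is a GNE in every round. Then the optimal regret is $\Theta(T^{4/5})$ for deterministic algorithms and $\Theta(1)$ for randomized ones.

\begin{remark}
The proof of Theorem \ref{th:dist} uses only that the $E_t$ are nonempty subsets of a compact set. It therefore applies to time-varying shared constraints, with $\chi$ replaced by $\prod_i\Omega_i$. Play may then be infeasible, but for uniformly Lipschitz constraints the expected sum of squared violations is $\mathcal O(D(1+P_T))$.
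\end{remark}

Six lemmas are needed. The first says that a monotone shift of the perturbation cannot concentrate its distribution.

\begin{lemma}\label{le:vol}
Let $\Phi:\R^N\to\R$ be convex and $R$-Lipschitz. Let $V:\R^N\to\R^N$ be continuous and monotone, with $\|V\|\leq1/(N+1)$ on $B_R$. If $\theta$ is uniform on $B_{N/(N+1)}$, then every continuous $f:B_1\to[0,\infty)$ satisfies
\[
\E f\big(\theta+V(\nabla\Phi(\theta))\big)\leq\frac{e}{\operatorname{vol}(B_1)}\int_{B_1}f .
\]
\end{lemma}
\emph{Proof.} See Appendix A.

The second lemma reduces the analysis of (\ref{eq:alg}) to an inequality about a single round. The maps $V_t$ in it appear only in the analysis, so they may depend on the costs of round $t$.

\begin{lemma}\label{le:master}
Suppose that $x\mapsto\hat x$ is $L_\varphi$-Lipschitz and maps $\chi$ into $B_R$. Suppose that for each $t$ there are a map $V_t$ as in Lemma \ref{le:vol} and a Borel function $Q_t\geq0$ such that
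\begin{equation}\label{eq:one}
Q_t(x)\leq\ell_t(u)+\psi(\hat u)-\psi(\hat x)-\ip{V_t(\hat x)}{\hat u-\hat x}\qquad\text{for all }x,u\in\chi .
\end{equation}
Then, for every path $u$ in $\chi$, algorithm (\ref{eq:alg}) satisfies
\[
\E\sum_{t=D+1}^TQ_t(x(t))\leq e\Big(2DR+DL_\varphi\len(u)+\sum_{t=1}^T\ell_t(u_t)\Big).
\]
\end{lemma}
\emph{Proof.} See Appendix B.

The next two lemmas provide the lifting. Its extra coordinates record how far each player can move in finitely many directions.

\begin{lemma}\label{le:dir}
In cases (A) and (B) there is a finite set $\mathcal A$ of unit vectors in $\R^d$, each supported on the block of one player, with the following properties.

(i) For $a\in\mathcal A$, the function $\varphi_a(x)=\max\{\lambda\geq0:x+\lambda a\in\chi\}$ is Lipschitz on $\chi$.

(ii) If $x\in\chi$ and $x_i+\delta_i\in\chi_i(x_{-i})$ for each $i$, then $\delta=\sum_a\lambda_aa$ with $0\leq\lambda_a\leq\varphi_a(x)$ and $\sum_a\lambda_a^2\leq\|\delta\|^2$.
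\end{lemma}
\emph{Proof.} See Appendix C.

Let $\varphi=(\varphi_a)_{a\in\mathcal A}$ and $p_{ta}(x)=-\ip{F^t(x)}{a}$. Define
\begin{gather*}
\omega(p,s)=\max_{0\leq\lambda\leq s}\Big(\lambda p-\frac\mu4\lambda^2\Big),\qquad
H_t(x)=\sum_{a\in\mathcal A}\omega\big(p_{ta}(x),\varphi_a(x)\big),\\
y_t(x)=\Big(\big(p_{ta}(x)-\tfrac\mu2\varphi_a(x)\big)_+\Big)_{a\in\mathcal A}.
\end{gather*}
Thus $H_t$ is a sum of one-dimensional regularized gap functions in the sense of \cite{Fuk}. Under Assumption \ref{as:cost}, $H_t$ is continuous, and $y_t$ is bounded and Lipschitz uniformly in $t$.

\begin{lemma}\label{le:gap}
Under Assumption \ref{as:cost}, in cases (A) and (B), there is a constant $C_0$ such that for all $t$ and all $x,u\in\chi$,
\[
H_t(u)\leq C_0G_t(u),\qquad G_t(x)\leq H_t(u)+\ip{y_t(x)}{\varphi(x)-\varphi(u)}+C_0\|x-u\|^2 .
\]
\end{lemma}
\emph{Proof.} See Appendix D.

The lower bounds use one family of games on $\chi^\circ$. Let $\alpha=1/(8n)$ and $\zeta(x)=(x_{ij})_{i\geq2,\,j\leq q}\in\R^k$. Take $p\in\{\alpha,3\alpha\}$ and a $1$-Lipschitz function $h:\R^k\to[0,\alpha]$. Put $p_j=p$ for $j\leq q$ and $p_j=0$ for $j>q$. The game $\Gamma(p,h)$ has the costs
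\begin{align*}
J_1(x)&=\frac12\big(\sigma_1(x)+h(\zeta(x))\big)^2+\frac{n+1}2\sum_{j=2}^m(x_{1j}-p_j)^2,\\
J_i(x)&=\frac{n+1}2\sum_{j=1}^m(x_{ij}-p_j)^2,\qquad i\geq2 .
\end{align*}
We denote its gap by $G^{p,h}$.

\begin{lemma}\label{le:test}
(i) $\Gamma(p,h)$ is $\frac12$-strongly monotone. It satisfies Assumption \ref{as:cost} with $\mu=\frac12$ and an $L$ that depends only on $n,m$.

(ii) Let $x\in\chi^\circ$ satisfy $\sigma_j(x)=0$ and $x_{ij}\leq\alpha$ for $j\leq q$, and $x_{ij}=0$ for $j>q$. If $h(\zeta(x))=0$, then $x$ is a GNE of $\Gamma(p,h)$ for both values of $p$.

(iii) $G^{\alpha,h}(x)+G^{3\alpha,h}(x)\geq h(\zeta(x))^2/8$ for all $x\in\chi^\circ$.
\end{lemma}
\emph{Proof.} See Appendix E.

The last lemma describes one epoch of the deterministic procedure.

\begin{lemma}\label{le:epoch}
Under the hypotheses of Theorem \ref{th:det}, consider an epoch with tolerance $\epsilon\leq1$ that consists of $T'$ rounds.

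(i) The sum of $G_t(x(t))$ over these rounds is at most $C(T'\epsilon^2+\epsilon^{2-k})$.

(ii) If the epoch ends because no point is admissible, then every path of GNEs has length at least $c\epsilon$ over these rounds.
\end{lemma}
\emph{Proof.} See Appendix F.

We turn to the theorems.

\textbf{Proof of Theorem \ref{th:dist}.}
Take $\hat x=x$, $N=d$, $R=\kappa$ and $\eta=1/((d+1)\kappa)$. Let $\psi(z)=\eta\|z\|^2/2$ and $V_t(z)=\eta z$. Let $\ell_t$ be zero on the closure of $E_t$ and infinite elsewhere. The right side of (\ref{eq:one}) equals $\ell_t(u)+\eta\|x-u\|^2/2$. Hence (\ref{eq:one}) holds with $Q_t(x)=\eta\dist(x,E_t)^2/2$. Applying Lemma \ref{le:master} to paths of GNEs gives
\[
\E\sum_{t=D+1}^T\dist(x(t),E_t)^2\leq2e(d+1)\kappa D(2\kappa+P_T).
\]
The first $D$ rounds add at most $4\kappa^2D$, and the stated bound follows. \QEDA

\textbf{Proof of Theorem \ref{th:reg}.}
The first $D$ rounds cost at most $DL^2/(2\mu)$, so we consider only $t>D$. Write $z=(z',z'')\in\R^N$ with $z'\in\R^d$, and let $R>0$ bound $\|\hat x\|$ on $\chi$.

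(i) Use the lifting $\varphi$ of Lemma \ref{le:dir}. Choose $C_1\geq2C_0$ at least as large as the uniform Lipschitz constant of the $y_t$. Set
\[
\ell_t=\eta H_t,\qquad\psi(z)=\frac{\eta C_1}2\|z\|^2,\qquad V_t(z)=\eta\Big(C_1z+\big(0,\,y_t(P_\chi(z'))\big)\Big).
\]
The second term in $V_t/\eta$ is $C_1$-Lipschitz, so $V_t$ is monotone. Fix a constant $\eta>0$ so small that $\|V_t\|\leq1/(N+1)$ on $B_R$. The right side of (\ref{eq:one}) equals
\[
\eta\Big(H_t(u)+\frac{C_1}2\|\hat x-\hat u\|^2+\ip{y_t(x)}{\varphi(x)-\varphi(u)}\Big),
\]
which is at least $\eta G_t(x)$ by Lemma \ref{le:gap}. Lemma \ref{le:master} with $Q_t=\eta G_t$, together with $H_t\leq C_0G_t$, yields (\ref{eq:oracle}).

(ii) Let $x\in\chi$, and let $u\in E_t^Y$ have multipliers $y_{ij}$. Put $\xi_i=F_i^t(x)-\sum_jy_{ij}\nabla_{x_i}s_j(x)$. By (\ref{eq:kkt}), $\|\xi_i\|\leq C\|x-u\|$. If $x_i+\delta_i\in\chi_i(x_{-i})$, concavity gives $-\ip{\nabla_{x_i}s_j(x)}{\delta_i}\leq s_j(x)$. By strong convexity, the gain of player $i$ from this deviation is at most
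\[
-\ip{F_i^t(x)}{\delta_i}-\frac\mu2\|\delta_i\|^2\leq\frac{\|\xi_i\|^2}{2\mu}+\sum_jy_{ij}s_j(x).
\]
Since $y_{ij}=0$ unless $s_j(u)=0$, there is a constant $C_2$ with
\begin{equation}\label{eq:nl}
G_t(x)\leq C_2\Big(\|x-u\|^2+\sum_{j:\,s_j(u)=0}s_j(x)\Big).
\end{equation}

Use the lifting $\varphi=(s_1,\dots,s_M)$, and let $\ell_t$ be zero on $E_t^Y$ and infinite elsewhere. Define
\[
\phi(s)=\int_0^s\log(1+T\tau_+)\,d\tau,\qquad\psi(z)=\eta\Big(\frac12\|z'\|^2+\sum_{j=1}^M\phi(z''_j)\Big),\qquad V_t=\nabla\psi,
\]
where $\eta^{-1}=(N+1)\big(R+\sqrt M\log(1+TR)\big)$. Then $\psi$ is convex and $V_t$ satisfies the conditions of Lemma \ref{le:vol}. For $s\geq0$,
\[
\phi(0)-\phi(s)+s\phi'(s)=\int_0^s\frac{T\tau}{1+T\tau}\,d\tau\geq\frac12\Big(s-\frac1T\Big).
\]
For $u\in E_t^Y$, the right side of (\ref{eq:one}) is a sum of nonnegative Bregman divergences. By the last inequality, it is at least
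\[
\frac\eta2\Big(\|x-u\|^2+\sum_{j:\,s_j(u)=0}s_j(x)-\frac MT\Big).
\]
In view of (\ref{eq:nl}), condition (\ref{eq:one}) holds with $Q_t=\frac\eta2(G_t/C_2-M/T)_+$. Lemma \ref{le:master} now gives $\E\sum_{t>D}G_t(x(t))\leq C_2M+C\eta^{-1}D(1+P_T^Y)$, and $\eta^{-1}\leq C\log(2+T)$. \QEDA

\textbf{Proof of Theorem \ref{th:low}.}
For $z\in[0,\alpha]^k$, let $u(z)$ be the profile with $\zeta(u(z))=z$, with $\sigma_j=0$ for $j\leq q$, and with all coordinates $j>q$ equal to zero. By Lemma \ref{le:test}(ii), $u(z)$ is a GNE of $\Gamma(p,h)$ whenever $h(z)=0$. Moreover, $\|u(z)-u(z')\|\leq\sqrt n\|z-z'\|$ and $\sqrt n\,\alpha\leq1$.

In parts (i)--(iii), round $t$ uses the game $\Gamma(p^t,h_t)$, and we write $\zeta_t=\zeta(x(t))$. In (i) and (iii), the $p^t$ are independent fair choices from $\{\alpha,3\alpha\}$. Lemma \ref{le:test}(iii) then gives
\begin{equation}\label{eq:avg}
\E\,G_t(x(t))\geq\E\,h_t(\zeta_t)^2/16 .
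\end{equation}
A lower bound for a random sequence of games implies the same bound for one of its realizations.

For a positive integer $K$, put $\epsilon=\alpha/(4K)$. Divide $[0,\alpha]^k$ into $K^k$ cubes of side $4\epsilon$, and let $Z$ be the set of their centers. Any point is at distance less than $\epsilon$ from at most one center.

(i) Label the players so that $1$ and $n$ are at distance $D$. Use $1+\lfloor P\rfloor$ phases of $D$ rounds, truncated at time $T$. In each phase draw $z$ independently: its coordinate corresponding to $x_{n1}$ is $0$ or $\alpha$ with equal probability, and its other coordinates vanish. Let $h_t=\min\{\alpha,\|\cdot-z\|\}$ during the phase, and keep the last function afterwards. Following the points $u(z)$ shows that $P_T\leq P$.

Only the cost of player $1$ depends on $z$, so the action of player $n$ is independent of $z$ during the phase. Hence $h_t(\zeta_t)\geq\alpha/2$ with probability at least $1/2$. The phases cover at least $\frac12\min\{T,D(1+P)\}$ rounds, and (\ref{eq:avg}) proves the claim.

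(ii) Let $K$ be the least positive integer such that $K^k>T$ or $K^{k+1}P\geq T$. Then $K\leq2T^{1/k}$, and $K\leq2(T/P)^{1/(k+1)}$ if $P>0$. Since the algorithm is deterministic, we may define the games recursively. Put $h_t=(\epsilon-\|\cdot-\zeta_t\|)_+$, and choose $p^t$ to maximize the gap at $x(t)$. Lemma \ref{le:test}(iii) gives $\mathcal R(T)\geq T\epsilon^2/16$, which is the claimed bound.

It remains to bound $P_T$. Some $z\in Z$ satisfies $\|z-\zeta_t\|<\epsilon$ in at most $\lfloor T/K^k\rfloor$ rounds. In those rounds use the GNE $u(z+2\epsilon e_1)$, where $e_1$ is the first unit vector. In all other rounds use $u(z)$. This path has length at most
\[
4\sqrt n\,\epsilon\lfloor T/K^k\rfloor\leq K^{-1}\lfloor T/K^k\rfloor\leq P.
\]

(iii) Divide time into phases of $\tau=\lceil T/(1+\lfloor P/\sqrt k\rfloor)\rceil$ rounds, and take $K=\lceil(4\tau)^{1/k}\rceil$. In each phase draw $z$ uniformly from $Z$ and let $h_t=\min\{\epsilon,\|\cdot-z\|\}$. There are at most $P/\sqrt k$ changes of $z$, and each moves $u(z)$ by at most $\sqrt k$. Thus $P_T\leq P$.

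Fix the randomness of the algorithm, all the $p^t$, and the earlier phases. Run the current phase with the constant function $\epsilon$ in place of $h_t$. The played profiles and the queries of player $1$ give at most $2\tau$ values of $\zeta$. With probability at least $1/2$, the center $z$ is at distance at least $\epsilon$ from all of them. A query reveals at most the value of $h_t$ at the queried point. On this event, therefore, the true run coincides with the modified one, and $h_t(\zeta_t)=\epsilon$ throughout the phase. By (\ref{eq:avg}), $\E\,\mathcal R(T)\geq T\epsilon^2/32$. The claim follows because $\tau\leq CT/(1+P)$.

(iv) Let $k'=(n-2)q$ and $\zeta'(x)=(x_{ij})_{i\geq3,\,j\leq q}$. Now let $Z$ be the set of $K^{k'}$ centers in $[0,\alpha]^{k'}$. We use the following theorem \cite{Raz}. Two parties hold sets $A_1,A_2\subset Z$ with $|A_1\cap A_2|\leq1$. Any public-coin protocol that decides whether the sets meet, with error probability at most $1/3$, uses $\Omega(|Z|)$ bits.

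In each round choose $\iota\in\{1,2\}$ and $p\in\{\alpha,3\alpha\}$ uniformly and independently. Use the game $\Gamma(p,h)$ with the roles of players $1$ and $\iota$ exchanged, and with $h=\min\{\epsilon,\dist(\zeta',A_\iota)\}$. Only the cost of player $\iota$ depends on $A_\iota$.

Suppose that $A_1\cap A_2=\{z\}$. By Lemma \ref{le:test}(ii), the profile $u((0,z))$ is a GNE of all four games, so $P_T=0$. If $\|\zeta'(x)-z\|\geq\epsilon$, then one of the two functions $h$ equals $\epsilon$ at $x$. By Lemma \ref{le:test}(iii), the average of the four gaps at $x$ is then at least $\epsilon^2/32$.

Assume that the algorithm has expected regret at most $T\epsilon^2/96$ on all such sequences. Then, in a uniformly random round, $z$ is the center nearest to $\zeta'(x(t))$ with probability at least $2/3$. Let the first party simulate player $1$ and the second party simulate the others. This takes $\mathcal O(nbT)$ bits. The second party then announces the nearest center in a random round, and the parties accept if it lies in both sets. They never accept disjoint sets. Hence $K^{k'}\leq C(bT+\log K)$. This fails for $K=\lceil C'(bT)^{1/k'}\rceil$ with a large constant $C'$. For this $K$, the regret exceeds $T\epsilon^2/96$ on some sequence with $P_T=0$. \QEDA

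\textbf{Proof of Theorem \ref{th:det}.}
Consider one of the $D$ copies, and suppose that it starts $l^*\leq T$ epochs. Restricting a path to the rounds of this copy does not increase its length. By Lemma \ref{le:epoch}(ii),
\[
P_T\geq c\sum_{l<l^*}(l/T)^{1/k},\qquad\text{so}\qquad l^*\leq1+C\big(TP_T^k\big)^{1/(k+1)}.
\]
By Lemma \ref{le:epoch}(i), the regret of the copy is at most
\[
CT\epsilon_{l^*}^2+C\sum_{l\leq l^*}\epsilon_l^{2-k}\leq CT^{1-2/k}(l^*)^{2/k}\leq C\Big(T^{1-\frac2k}+T^{1-\frac2{k+1}}P_T^{\frac2{k+1}}\Big).
\]
Summing over the copies and adding the first $D$ rounds completes the proof. \QEDA

\section{An example}\label{sec:ex}
We illustrate the difference between $P_T$ and $\Theta_T$ with a Nash--Cournot game that can be solved by hand. Two firms produce $x_i\in[0,1]$ under the capacity constraint $x_1+x_2\leq1$. Their costs are
\[
J_i^t(x)=x_i\big(x_1+x_2-\beta_i(t)\big),
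\]
where $\beta(t)$ equals $(3,\frac32)$ or $(\frac32,3)$ according to independent fair coins. Both games are strongly monotone and satisfy Assumptions \ref{as:cost} and \ref{as:con}(A).

Let $\beta=(3,\frac32)$. Firm $1$ wants any unused capacity, so every GNE has $x_1+x_2=1$. On this line $F=(x_1-2,\,x_2-\frac12)$. The GNEs therefore form the segment from $(\frac12,\frac12)$ to $(1,0)$, and the variational GNE is $(1,0)$. The other game is the mirror image.

It follows that $\E\,\Theta_T=(T-1)/\sqrt2$, so bounds in terms of $\Theta_T$ give no sublinear guarantee. Indeed, every algorithm has expected squared distance at least $\frac12$ from the variational GNE in each round. Playing the previous variational GNE exactly does not help either. Its gap is $\frac1{16}$ whenever the game changes, so its expected regret is $(T-1)/32$.

On the other hand, $(\frac12,\frac12)$ is a GNE in every round, so $P_T=0$. By Theorem \ref{th:reg}, algorithm (\ref{eq:alg}) has bounded expected regret and never exceeds the capacity. After the first $D$ rounds, each firm needs to send only the number $\beta_i(t)$.

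\section{Conclusions}\label{sec:con}
We have bounded the regret of online distributed GNE seeking by the length of the shortest path through all equilibria, without monotonicity and without constraint violation. For affine constraints and smooth costs that are strongly convex in the player's own action, the minimax regret has order $\min\{T,D(1+P_T)\}$. With five or more players, attaining it requires randomization, more than first-order feedback, and more than bounded bandwidth. For strongly monotone games with affine constraints and $k\geq3$, we have also found the exact order of the deterministic minimax regret on a fixed network.

Three questions remain. We do not know whether the factor $\log T$ in Theorem \ref{th:reg}(ii) is needed. For randomized first-order algorithms, Theorem \ref{th:low}(iii) and Theorem \ref{th:det} agree when $P_T=0$, but differ in general. Finally, it would be useful to identify classes of games in which (\ref{eq:alg}) can be computed efficiently.

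\section{Appendix}

\subsection{Proof of Lemma \ref{le:vol}}
Extend $f$ to $\R^N$ as $f\circ P_{B_1}$, and put $\rho=N/(N+1)$. Convolve $\Phi$ and $V$ with a standard mollifier of radius $\epsilon$. The function $\Phi_\epsilon$ is smooth and convex, its gradient takes values in $B_R$, and $\nabla\Phi_\epsilon\to\nabla\Phi$ almost everywhere as $\epsilon\to0$. The map $V_\epsilon$ is smooth and monotone, and $V_\epsilon\to V$ uniformly on $B_R$. Define
\[
U_\epsilon(\theta)=\theta+V_\epsilon(\nabla\Phi_\epsilon(\theta)).
\]

We first show that $U_\epsilon$ is injective. Suppose that $U_\epsilon(\theta)=U_\epsilon(\theta')$, and let $z,z'$ be the gradients of $\Phi_\epsilon$ at $\theta,\theta'$. Then
\[
\ip{\theta-\theta'}{z-z'}=-\ip{V_\epsilon(z)-V_\epsilon(z')}{z-z'}\leq0 .
\]
The left side is the sum of the two Bregman divergences of $\Phi_\epsilon$ between $\theta$ and $\theta'$. Both must vanish. Hence the tangent plane at $\theta$ also supports $\Phi_\epsilon$ at $\theta'$, which gives $z=z'$. It follows that $\theta=\theta'$.

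The Jacobian matrix of $U_\epsilon$ is $I+AH$. Here $H$ is the Hessian of $\Phi_\epsilon$, and the Jacobian matrix $A$ of $V_\epsilon$ satisfies $\ip{Av}{v}\geq0$ for all $v$. We have $\det(I+AH)=\det(I+H^{1/2}AH^{1/2})$. Since $\ip{(I+H^{1/2}AH^{1/2})v}{v}\geq\|v\|^2$, all singular values of the last matrix are at least $1$. Thus $|\det(I+AH)|\geq1$.

Since $U_\epsilon(B_\rho)\subset B_{1+o(1)}$, the change of variables formula gives
\[
\int_{B_\rho}f(U_\epsilon(\theta))\,d\theta\leq\int_{B_{1+o(1)}}f .
\]
Let $\epsilon\to0$ and use dominated convergence. The lemma follows from $\operatorname{vol}(B_1)/\operatorname{vol}(B_\rho)=(1+1/N)^N\leq e$. \QEDA

\subsection{Proof of Lemma \ref{le:master}}
We may assume that $T>D$. Each $w_t$ is finite and satisfies $|w_t(x)-w_t(x')|\leq\|\hat x-\hat x'\|$. For $\vartheta\in B_1$ define
\[
\Psi_t(\vartheta)=\min_{x\in\chi}\{w_t(x)-\ip{\vartheta}{\hat x}\}.
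\]
Since $\|\vartheta\|\leq1$, the function $x\mapsto\|\hat x-\hat u\|-\ip{\vartheta}{\hat x}$ is minimized at $x=u$. Hence, for $t\geq1$,
\begin{equation}\label{eq:psi}
\Psi_t(\vartheta)=\min_{u\in\chi}\{w_{t-D}(u)+\ell_t(u)-\ip{\vartheta}{\hat u}\}.
\end{equation}
In particular, $f_t=\Psi_t-\Psi_{t-D}$ is continuous and nonnegative on $B_1$.

Fix $t>D$, write $x=x(t)$, and put $\vartheta=\theta+V_t(\hat x)\in B_1$. By the choice of $x$ in (\ref{eq:alg}), every $u\in\chi$ satisfies
\[
w_{t-D}(u)-\ip{\vartheta}{\hat u}\geq w_{t-D}(x)-\ip{\vartheta}{\hat x}+\psi(\hat u)-\psi(\hat x)-\ip{V_t(\hat x)}{\hat u-\hat x}.
\]
The first two terms on the right sum to at least $\Psi_{t-D}(\vartheta)$. Add $\ell_t(u)$, apply (\ref{eq:one}), and minimize over $u$. By (\ref{eq:psi}), we obtain
\[
Q_t(x(t))\leq f_t\big(\theta+V_t(\hat x(t))\big).
\]
The function $\Phi(\theta)=\max_{x\in\chi}\{\ip{\theta}{\hat x}+\psi(\hat x)-w_{t-D}(x)\}$ is convex and $R$-Lipschitz, and it is not random. The point $\hat x(t)$ is a subgradient of $\Phi$ at $\theta$, so $\hat x(t)=\nabla\Phi(\theta)$ almost surely. Lemma \ref{le:vol} gives
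\begin{equation}\label{eq:step}
\E\,Q_t(x(t))\leq\frac e{\operatorname{vol}(B_1)}\int_{B_1}f_t .
\end{equation}

It remains to telescope. We have $\Psi_t\geq-R$ for $t\leq0$, and $\Psi_t\leq w_t(u_t)+R$ for $t\geq1$. Therefore, on $B_1$,
\[
\sum_{t=1}^Tf_t\leq2DR+\sum_{t=T-D+1}^Tw_t(u_t).
\]
For $t\leq D$ we have $w_t(u_t)\leq\ell_t(u_t)$. For $t>D$,
\[
w_t(u_t)\leq w_{t-D}(u_{t-D})+\ell_t(u_t)+L_\varphi\|u_t-u_{t-D}\|.
\]
Each of the $D$ residue classes contributes a path of length at most $\len(u)$, and each penalty occurs once. Thus $\sum_tf_t\leq2DR+DL_\varphi\len(u)+\sum_t\ell_t(u_t)$ on $B_1$. Summing (\ref{eq:step}) proves the lemma. \QEDA

\subsection{Proof of Lemma \ref{le:dir}}
In case (B), let $\mathcal A$ consist of the coordinate vectors and their negatives. Both claims are then immediate.

In case (A) we use a conformal decomposition, as in \cite{Rock}. Fix a player $i$. Prescribe a weak sign for each coordinate of $a\in\R^m$ and for each of the numbers $\ip{v_{ji}}{a}$. Each choice of signs defines a polyhedral cone, and these finitely many cones cover $\R^m$. Choose finitely many unit generators for each cone, and place them in block $i$ of $\R^d$. Let $\mathcal A$ be the union of these vectors over all cones and players.

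The function $\varphi_a(x)$ is the minimum of $s_j(x)/\ip{v_j}{a}$ over those $j$ with $\ip{v_j}{a}>0$. Such a $j$ exists because $\chi$ is bounded. This proves (i).

For (ii), write $\delta_i=\sum_a\lambda_aa$ with $\lambda_a\geq0$, using the generators of one cone that contains $\delta_i$. For each $j$, the numbers $\ip{v_{ji}}{a}$ in this sum have the same weak sign. Hence $\lambda_a\ip{v_{ji}}{a}\leq\ip{v_{ji}}{\delta_i}_+\leq s_j(x)$, which means that $\lambda_a\leq\varphi_a(x)$. The generators lie in one orthant, so their inner products are nonnegative and $\sum_a\lambda_a^2\leq\|\delta_i\|^2$. Summing over the players gives (ii). \QEDA

\subsection{Proof of Lemma \ref{le:gap}}
We omit the index $t$. Let $a\in\mathcal A$ belong to player $i$, and let $\lambda$ attain the maximum in $\omega(p_a(u),\varphi_a(u))$. The step $\lambda'=\mu\lambda/(2L)\leq\lambda$ in direction $a$ is feasible at $u$. Since $F$ is $L$-Lipschitz, it lowers the cost of player $i$ by at least
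\[
\lambda'p_a(u)-\frac L2(\lambda')^2=\frac\mu{2L}\,\omega\big(p_a(u),\varphi_a(u)\big).
\]
Thus $H(u)\leq(2L|\mathcal A|/\mu)\,G(u)$.

For the second inequality, let $x_i+\delta_i$ be the best response of player $i$ at $x$. Strong convexity and Young's inequality give
\[
G(x)\leq-\ip{F(x)}{\delta}-\frac\mu2\|\delta\|^2\leq-\ip{F(u)}{\delta}-\frac\mu4\|\delta\|^2+\frac{L^2}\mu\|x-u\|^2 .
\]
By Lemma \ref{le:dir}(ii),
\[
-\ip{F(u)}{\delta}-\frac\mu4\|\delta\|^2\leq\sum_a\Big(\lambda_ap_a(u)-\frac\mu4\lambda_a^2\Big)\leq\sum_a\omega\big(p_a(u),\varphi_a(x)\big).
\]
The function $s\mapsto\omega(p,s)$ is concave on $[0,\infty)$, with derivative $(p-\mu s/2)_+$. The last sum is therefore at most $H(u)+\ip{y(u)}{\varphi(x)-\varphi(u)}$. Since $y$ and $\varphi$ are Lipschitz, replacing $y(u)$ by $y(x)$ changes this expression by at most $C\|x-u\|^2$. \QEDA

\subsection{Proof of Lemma \ref{le:test}}
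(i) The pseudo-gradient has $F_{11}=\sigma_1+h(\zeta)$, and $F_{ij}=(n+1)(x_{ij}-p_j)$ for $(i,j)\neq(1,1)$. This gives strong convexity in each player's action, boundedness and Lipschitz continuity. The difference $F_{11}-x_{11}$ is a function of $\zeta$ with Lipschitz constant at most $\sqrt{n-1}+1\leq\sqrt{2n}$. Let $\Delta=x-x'$, and let $\Delta'$ be $\Delta$ without its entry $\Delta_{11}$. Then
\[
\ip{F(x)-F(x')}{\Delta}\geq\Delta_{11}^2-\sqrt{2n}\,|\Delta_{11}|\,\|\Delta'\|+(n+1)\|\Delta'\|^2\geq\tfrac12\|\Delta\|^2 .
\]

(ii) At such a point, $F_{ij}\leq0$ for $j\leq q$ and $F_{ij}=0$ for $j>q$. No player can unilaterally increase a coordinate $j\leq q$. Hence $\ip{F_i}{\delta_i}\geq0$ for every feasible deviation $\delta_i$, and convexity shows that $x$ is a GNE.

(iii) Write $h=h(\zeta(x))\leq\alpha$ and $s=-\sigma_1(x)\geq0$. There are three cases.
\begin{itemize}
\item Suppose that $x_{i1}\geq2\alpha$ for some $i\geq2$. In $\Gamma(\alpha,h)$, player $i$ can lower $x_{i1}$ to $\alpha$ and gain at least $\alpha^2/2$.
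\item Suppose that $x_{i1}<2\alpha$ for all $i\geq2$ and that $s\geq h/2$. In $\Gamma(3\alpha,h)$, player $2$ can raise $x_{21}$ by $h/2$ and gain at least $h^2/8$.
\item Otherwise, $s<h/2$ and $x_{11}=-s-\sum_{i\geq2}x_{i1}\geq-2n\alpha=-\frac14$. Player $1$ can lower $x_{11}$ by $h-s$ and gain $(h-s)^2/2\geq h^2/8$.
\end{itemize}
In each case one of the two gaps is at least $h^2/8$. \QEDA

\subsection{Proof of Lemma \ref{le:epoch}}
For $S\subset\{1,\dots,M\}$, let $\chi_S=\{x\in\chi:s_j(x)=0\text{ for }j\in S\}$.

(i) Put $\rho_t=\dist(-F^t(x(t)),\mathcal K_{S(x(t))})\leq L$. Every vector $\delta$ of feasible unilateral deviations at $x(t)$ satisfies $\ip{\xi}{\delta}\leq0$ for all $\xi\in\mathcal K_{S(x(t))}$. Strong convexity therefore gives $G_t(x(t))\leq\rho_t^2/(2\mu)$. The rounds with $\rho_t\leq2\epsilon$ contribute at most $CT'\epsilon^2$.

We claim that, for $2\epsilon\leq\tau<L$ and each $S$, at most $C\tau^{-k}$ rounds of the epoch have $S(x(t))=S$ and $\tau<\rho_t\leq2\tau$. Granting this, we sum over $S$ and over $\tau=2\epsilon,4\epsilon,\dots$. The remaining rounds then contribute at most $C\sum_\tau\tau^{2-k}\leq C\epsilon^{2-k}$, because $k\geq3$.

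To prove the claim, let $W_i=\operatorname{span}\{v_{ji}:j\in S\}$ and $W=\prod_iW_i$, and let $\Pi$ be the orthogonal projection onto $W$. We first show that $\Pi\chi_S$ has dimension at most $k$. The space $X=\operatorname{span}\{v_j:j\in S\}$ lies in $W$, and $\Pi\chi_S$ lies in a translate of $W\cap X^\perp$. Let $U_i\subset W_i$ be spanned by the normals of those constraints in $S$ that involve only player $i$. Then $\dim W_i-\dim U_i\leq\min\{r,m\}$. The projection onto the first block maps $X$ onto $W_1$, and its kernel in $X$ contains $U_2\times\dots\times U_n$. Consequently,
\[
\dim W-\dim X\leq\sum_{i=2}^n(\dim W_i-\dim U_i)\leq k .
\]

Now consider two of the rounds in the claim. Let $(x',f')$ be the pair stored in the earlier one, let $x$ be played in the later one, and take $f$ from (\ref{eq:adm}). We have $\tau<\dist(-f',\mathcal K_S)\leq\epsilon+L\|x-x'\|$, so
\begin{equation}\label{eq:sep}
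\|x-x'\|\geq\tau/(2L).
\end{equation}
Since $\mathcal K_S\subset W$, we also have $\|(I-\Pi)(f-f')\|\leq3\tau$. Splitting the inner product in (\ref{eq:adm}) along $W$ and $W^\perp$ gives
\[
\mu\|x-x'\|^2\leq L\|x-x'\|\,\|\Pi(x-x')\|+3\tau\|x-x'\|.
\]
Thus $\|\Pi(x-x')\|\leq\tau$ implies $\|x-x'\|\leq(L+3)\tau/\mu$. Cover $\Pi\chi_S$ by $C\tau^{-k}$ sets of diameter $\tau$. The played points that project into one of these sets lie within $(L+3)\tau/\mu$ of each other, and they are separated as in (\ref{eq:sep}). By a volume comparison in $\R^d$, there are at most $C$ of them. This proves the claim.

(ii) By compactness, there is a $\gamma_0>0$ with the following property: if some $u\in\chi$ has $s_j(u)\leq\gamma_0$ for all $j\in S$, then $\chi_S$ is nonempty. By Hoffman's error bound \cite{Hof}, there is a constant $C_3$ such that $\dist(u,\chi_S)\leq C_3\max_{j\in S}s_j(u)$ for all $u\in\chi$ and all nonempty $\chi_S$. Put
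\[
\gamma=\epsilon\min\{\gamma_0,\,1/(L(C_3+1))\}.
\]

Suppose that a path of GNEs $u_t$ has length less than $\gamma$ over the epoch. Then it stays within $\gamma$ of its first point $u$. Let $S$ be the union of the sets $S(u_t)$ over the epoch. Each $s_j$ is $1$-Lipschitz, so $s_j(u)\leq\gamma$ for $j\in S$. Hence there is an $x\in\chi_S$ with $\|x-u\|\leq C_3\gamma$.

For the pair stored in round $t$, take $f=F^t(x)$. The last two conditions in (\ref{eq:adm}) hold by the assumptions on $F^t$. The first holds because $-F^t(u_t)\in\mathcal K_{S(u_t)}\subset\mathcal K_{S(x)}$ and $\|F^t(x)-F^t(u_t)\|\leq L(C_3+1)\gamma\leq\epsilon$. So $x$ is admissible, which contradicts the ending of the epoch. \QEDA

\begin{thebibliography}{99}
\bibitem{FK} F. Facchinei and C. Kanzow, ``Generalized Nash equilibrium problems,'' \emph{Annals of Operations Research}, vol. 175, pp. 177--211, 2010.
\bibitem{LLW} K. Lu, G. Li, and L. Wang, ``Online distributed algorithms for seeking generalized Nash equilibria in dynamic environments,'' arXiv:2004.00525, 2020.
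\bibitem{Meng} M. Meng, X. Li, Y. Hong, J. Chen, and L. Wang, ``Decentralized online learning for noncooperative games in dynamic environments,'' arXiv:2105.06200, 2021.
\bibitem{Bianchi} M. Bianchi, E. Benenati, and S. Grammatico, ``Linear convergence in time-varying generalized Nash equilibrium problems,'' arXiv:2304.09593, 2023.
\bibitem{Duv} B. Duvocelle, P. Mertikopoulos, M. Staudigl, and D. Vermeulen, ``Multi-agent online learning in time-varying games,'' arXiv:1809.03066, 2018.
\bibitem{Yan} Y.-H. Yan, P. Zhao, and Z.-H. Zhou, ``Fast rates in time-varying strongly monotone games,'' in \emph{Proc. ICML}, 2023.
\bibitem{Hadiji} H. Hadiji, S. Sachs, and C. Guzm\'an, ``Tracking solutions of time-varying variational inequalities,'' arXiv:2406.14059, 2024.
\bibitem{Benenati} E. Benenati, W. Ananduta, and S. Grammatico, ``Optimal selection and tracking of generalized Nash equilibria in monotone games,'' arXiv:2203.07765, 2022.
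\bibitem{NTF} K. Nabetani, P. Tseng, and M. Fukushima, ``Parametrized variational inequality approaches to generalized Nash equilibrium problems with shared constraints,'' \emph{Computational Optimization and Applications}, vol. 48, pp. 423--452, 2011.
\bibitem{Yin} S.-A. Yin, M. Hong, and N. Elia, ``Fully distributed GNE algorithms for multi-robot placement without consensus on multipliers,'' arXiv:2608.29388, 2026.
\bibitem{Ana} I. Anagnostides, I. Panageas, G. Farina, and T. Sandholm, ``On the convergence of no-regret learning dynamics in time-varying games,'' arXiv:2301.11241, 2023.
\bibitem{BLS} A. Borodin, N. Linial, and M. Saks, ``An optimal on-line algorithm for metrical task system,'' \emph{Journal of the ACM}, vol. 39, pp. 745--763, 1992.
\bibitem{KV} A. Kalai and S. Vempala, ``Efficient algorithms for online decision problems,'' \emph{Journal of Computer and System Sciences}, vol. 71, pp. 291--307, 2005.
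\bibitem{SN} A. S. Suggala and P. Netrapalli, ``Online non-convex learning: Following the perturbed leader is optimal,'' arXiv:1903.08110, 2019.
\bibitem{Sellke} M. Sellke, ``Chasing convex bodies optimally,'' in \emph{Proc. SODA}, 2020.
\bibitem{CC} L. A. Caffarelli and X. Cabr\'e, \emph{Fully Nonlinear Elliptic Equations}. American Mathematical Society, 1995.
\bibitem{Abe} J. Abernethy, Y. H. Jung, C. Lee, A. McMillan, and A. Tewari, ``Online learning via the differential privacy lens,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{BCLL} S. Bubeck, M. B. Cohen, J. R. Lee, and Y. T. Lee, ``Metrical task systems on trees via mirror descent and unfair gluing,'' in \emph{Proc. SODA}, 2019.
\bibitem{Fuk} M. Fukushima, ``Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems,'' \emph{Mathematical Programming}, vol. 53, pp. 99--110, 1992.
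\bibitem{Raz} A. A. Razborov, ``On the distributional complexity of disjointness,'' \emph{Theoretical Computer Science}, vol. 106, pp. 385--390, 1992.
\bibitem{Rock} R. T. Rockafellar, ``The elementary vectors of a subspace of $R^N$,'' in \emph{Combinatorial Mathematics and Its Applications}. University of North Carolina Press, 1969, pp. 104--127.
\bibitem{Hof} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{Journal of Research of the National Bureau of Standards}, vol. 49, pp. 263--265, 1952.
\end{thebibliography}

\end{document}
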